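# On Dependent Set Branching and Flow Cover Cuts for Cardinality Constraints: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Pfetsch characterize, in terms of circuits alone, when a branching disjunction for overlapping cardinality constraints covers or partitions the bases of the conflict hypergraph. We obtain both characterizations from one identity, which follows directly from the definitions. The partition statement is proved as they state it. The covering statement needs a correction: an equality has to be an inclusion, as an example with three variables shows. We also give short proofs of their two theorems on flow cover cuts for disjoint SOS1 constraints. These are the validity of the cuts and a sufficient condition for facets when the negative part of the cover is fixed at its upper bounds.

## 1 Introduction

Let $V=\{1,\dots,n\}$ and $\mathcal C\subseteq 2^V$. The subject of this article is the problem

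$$
\text{(CCLP)}\qquad \max\,\{c^\top x \,:\, Ax\le b,\ x\ge 0,\ x\in X\},
$$

where

$$
X:=\{x\in\mathbb R^n : \|x_C\|_0\le |C|-1 \text{ for all } C\in\mathcal C\}
$$

and $\|x_C\|_0$ counts the nonzero entries of $x$ in $C$. Fischer and Pfetsch [4] developed a branch-and-cut approach for (CCLP). Its central branching rule, *dependent set branching*, replaces $\mathcal C$ by a more restrictive family in each of two child nodes. The main theorem on this rule [4, Theorem 6.7] determines which pairs of families lose no point of $X$, and which pairs pass every basis to exactly one child. Our goal is a simpler proof of this theorem. We also treat the other two theorems of [4], which concern cutting planes. All references to [4] are to the version of January 25, 2017.

### 1.1 Relation to Independence Systems

For $\mathcal F\subseteq 2^V$, let $\overline{\mathcal F}$ be the family of all supersets in $V$ of members of $\mathcal F$, and let $\underline{\mathcal F}$ be the family of all their subsets. The members of $\mathcal C$ are called *circuits*. A set is *dependent* if it contains a circuit and *independent* otherwise. The maximal independent sets are the *bases*, and they form the family $\mathcal B$. Thus

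$$
\underline{\mathcal B}=2^V\setminus\overline{\mathcal C},\qquad X=\{x\in\mathbb R^n:\operatorname{supp}(x)\in\underline{\mathcal B}\}.
$$

### 1.2 Literature Overview

Branching on the conflict graph of overlapping SOS1 constraints was studied in [5] and extended to hypergraphs in [4]. The proof of [4, Theorem 6.7] uses a preparatory lemma and two auxiliary families of bases, and it treats four implications separately.

The identity that we use instead has a known counterpart in commutative algebra. The colon ideal of two Stanley–Reisner ideals belongs to the complex generated by the facets of the first complex that are not in the second. See Fløystad et al. [6, Section 8], who apply this to linkage. We therefore do not claim the identity as new. Our contribution is to deduce the branching theorem from it, and to do so without passing through ideals. The operation $\perp$ below is a polarity in the sense of Birkhoff [1].

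For SOS1 constraints with nonnegative coefficients, de Farias et al. [2] derived lifted cover inequalities, and Del Pia et al. [3] verified related pack inequalities by direct case analysis. Coefficients of both signs are treated in [4]. The proof there adapts an argument of Wolsey [10]: it introduces binary variables, applies an inequality of Van Roy and Wolsey [9], projects, and lifts. Our proof distinguishes two cases according to the sign of an integer. This is the idea behind mixed-integer rounding, whose connection to flow covers is known from Marchand and Wolsey [8] and Louveaux and Wolsey [7].

### 1.3 Contribution of this Article

Section 2 proves the branching theorem. Its first equivalence is printed in [4] with the condition $\mathcal B=\mathcal B_1\cup\mathcal B_2$, where $\mathcal B_1$ and $\mathcal B_2$ are the bases of the children. In this form, one direction is false. The correct condition is $\mathcal B\subseteq\mathcal B_1\cup\mathcal B_2$, which is equivalent to the validity of the disjunction. We prove this and the unchanged second equivalence. We also determine exactly when the printed equality holds.

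Section 3 proves Theorems 8.3 and 8.5 of [4] on flow cover cuts for disjoint SOS1 constraints, the latter under slightly weaker assumptions. None of our proofs relies on a result from [4] or from the other references.

## 2 Dependent Set Branching

Throughout this section, let $\mathcal C_1,\mathcal C_2\subseteq 2^V$ satisfy $\overline{\mathcal C}_1,\overline{\mathcal C}_2\supseteq\overline{\mathcal C}$. For $r\in\{1,2\}$, define $\mathcal B_r$ and $X_r$ from $\mathcal C_r$ in the same way as $\mathcal B$ and $X$ are defined from $\mathcal C$. Then $\underline{\mathcal B}_r\subseteq\underline{\mathcal B}$, so a basis that remains independent in a child also remains maximal:

$$
\text{for } B\in\mathcal B:\qquad B\in\mathcal B_r\iff B\text{ contains no member of }\mathcal C_r. \tag{2.1}
$$

For $\mathcal F\subseteq 2^V$, put

$$
\mathcal F^\perp:=\{S\subseteq V : S\cup F\in\overline{\mathcal C}\text{ for all }F\in\mathcal F\}.
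$$

The families considered in [4] are $\mathcal G_1:=\mathcal C_2^\perp$ and $\mathcal G_2:=\mathcal C_1^\perp$.

**Theorem 2.1.**

*(i) $\mathcal B\subseteq\mathcal B_1\cup\mathcal B_2$ if and only if $\mathcal C_1\subseteq\mathcal G_1$ and $\mathcal C_2\subseteq\mathcal G_2$. Either of the last two inclusions implies the other.*

*(ii) $\mathcal B=\mathcal B_1\,\dot\cup\,\mathcal B_2$ if and only if $\overline{\mathcal C}_1=\mathcal G_1$ and $\overline{\mathcal C}_2=\mathcal G_2$.*

*Proof.* A set $S$ lies outside $\mathcal G_1$ if and only if $S\cup C_2$ is independent for some $C_2\in\mathcal C_2$, i.e., if and only if some $B\in\mathcal B$ contains both $S$ and a member of $\mathcal C_2$. By (2.1), this says

$$
2^V\setminus\mathcal G_1=\underline{\mathcal B\setminus\mathcal B_2}. \tag{2.2}
$$

Hence, $\mathcal C_1\subseteq\mathcal G_1$ holds if and only if no $B\in\mathcal B\setminus\mathcal B_2$ contains a member of $\mathcal C_1$. By (2.1), this means $\mathcal B\setminus\mathcal B_2\subseteq\mathcal B_1$. Together with the symmetric statement, this is (i).

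Taking complements, $\overline{\mathcal C}_1=\mathcal G_1$ is equivalent to $\underline{\mathcal B}_1=\underline{\mathcal B\setminus\mathcal B_2}$. Comparing maximal members, this is equivalent to $\mathcal B_1=\mathcal B\setminus\mathcal B_2$. Together with the symmetric statement, this is (ii). □

The condition in (i) is the one that matters for branching. Indeed, (2.1) and $\underline{\mathcal B}_r\subseteq\underline{\mathcal B}$ give

$$
\mathcal B\subseteq\mathcal B_1\cup\mathcal B_2\iff\underline{\mathcal B}=\underline{\mathcal B}_1\cup\underline{\mathcal B}_2\iff X=X_1\cup X_2 .
$$

The middle equation is also what the argument in [4] derives from $\mathcal C_1\subseteq\mathcal G_1$ and $\mathcal C_2\subseteq\mathcal G_2$. It does not imply $\mathcal B=\mathcal B_1\cup\mathcal B_2$, because a child can have new bases.

**Example 2.2.** Let $V=\{1,2,3\}$ and $\mathcal C=\{\{1,2\},\{2,3\}\}$. The disjunction $x_1=0\,\vee\,x_2=0$ corresponds to $\mathcal C_1=\{\{1\},\{2,3\}\}$ and $\mathcal C_2=\{\{2\}\}$. The unions $\{1\}\cup\{2\}$ and $\{2,3\}\cup\{2\}$ are circuits, so $\mathcal C_1\subseteq\mathcal G_1$ and $\mathcal C_2\subseteq\mathcal G_2$. However,

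$$
\mathcal B=\{\{1,3\},\{2\}\},\qquad \mathcal B_1=\{\{2\},\{3\}\},\qquad \mathcal B_2=\{\{1,3\}\},
$$

and therefore $\mathcal B\ne\mathcal B_1\cup\mathcal B_2$.

The printed equality can also be characterized by circuits, if one adds a closure condition.

**Corollary 2.3.** *We have $\mathcal B=\mathcal B_1\cup\mathcal B_2$ if and only if $\mathcal C_r\subseteq\mathcal G_r$ and $\overline{\mathcal C}_r=\mathcal C_r^{\perp\perp}$ for $r\in\{1,2\}$.*

*Proof.* By Theorem 2.1 (i) and symmetry, it suffices to show that $\mathcal B_2\subseteq\mathcal B$ is equivalent to $\overline{\mathcal C}_2=\mathcal G_1^\perp$. By (2.2), $\mathcal G_1$ is closed under supersets, contains $\overline{\mathcal C}$, and has the bases $\mathcal B\setminus\mathcal B_2$. We may thus apply (2.2) with $\mathcal G_1$ in place of $\mathcal C_2$, which gives $2^V\setminus\mathcal G_1^\perp=\underline{\mathcal B\cap\mathcal B_2}$. This family equals $\underline{\mathcal B}_2$ if and only if $\mathcal B_2\subseteq\mathcal B$. □

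## 3 Flow Cover Cuts

Let $N^+,N^-\subseteq V$ be disjoint, let $(K_r)_{r\in R}$ be a partition of $V$, and let $u\in\mathbb R^V_{>0}$ and $\beta\in\mathbb R$. We write $x(S):=\sum_{j\in S}x_j$ and $\mu^+:=\max\{0,\mu\}$. Consider the system

$$
\text{(ND)}\qquad x(N^+)-x(N^-)\le\beta,\qquad 0\le x\le u,\qquad \|x_{K_r}\|_0\le1\quad\forall\,r\in R .
$$

Fix a *flow cover*, i.e., sets $C^+\subseteq N^+$ and $C^-\subseteq N^-$ such that $C^+\cup C^-$ meets each $K_r$ at most once and

$$
\lambda:=u(C^+)-u(C^-)-\beta>0.
$$

As in [4], we assume that $C^+\ne\emptyset$ and $\bar u:=\max_{j\in C^+}u_j>\lambda$.

Let $U^\pm:=\{r\in R:K_r\cap C^\pm\ne\emptyset\}$ and $U:=U^+\cup U^-$. For $r\in U$, let $\ell(r)$ be the element of the cover in $K_r$, and let $a_r:=u_{\ell(r)}$. Further, put

$$
\delta:=\bar u-\lambda,\qquad \gamma:=a(U^+)-\lambda=\beta+a(U^-),\qquad W^\pm:=N^\pm\setminus\bigcup_{r\in U^\pm}K_r .
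$$

### 3.1 Validity

For $r\in U^\pm$, let $A_r:=K_r\cap N^\pm$. For $r\in U$ and $j\in K_r$, define

$$
h_r:=\begin{cases}(a_r-\lambda)^+ & r\in U^+,\\ \min\{\lambda,(a_r-\delta)^+\} & r\in U^-,\end{cases}
\qquad
m_j:=\begin{cases}\min\{a_r,\max\{u_j,h_r\}\} & j\in A_r,\\ h_r & j\notin A_r.\end{cases}
$$

Note that $0\le h_r\le a_r$. The flow cover inequality is

$$
\sum_{r\in U}\sum_{j\in K_r}\frac{m_j}{u_j}\,x_j\le\gamma+x(N^-). \tag{3.1}
$$

This is a compact form of the inequality in [4, Theorem 8.3]. To recover the form given there, split $x(N^-)=x(W^-)+\sum_{r\in U^-}x(A_r)$ and move the terms with $r\in U^-$ to the right. Besides $\gamma+x(W^-)$, this yields the following coefficients of $x_j$:

| $j\in K_r$ | $r\in U^+$ (left side) | $r\in U^-$ (right side) |
|---|---|---|
| $j\in A_r$, $u_j\ge a_r$ | $a_r/u_j$ | $1-a_r/u_j$ |
| $j\in A_r$, $u_j<a_r$ | $\max\{1,(a_r-\lambda)/u_j\}$ | $1-\max\{1,\min\{\lambda,a_r-\bar u+\lambda\}/u_j\}$ |
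| $j\notin A_r$ | $(a_r-\lambda)^+/u_j$ | $-\min\{\lambda,(a_r-\bar u+\lambda)^+\}/u_j$ |

**Theorem 3.1.** *For every flow cover with $C^+\neq\emptyset$ and $\bar u>\lambda$, Inequality (3.1) is valid for (ND).*

*Proof.* Let $x$ be feasible. For $r\in U$, put $t_r:=\sum_{j\in K_r}m_jx_j/u_j$ and $f_r:=x(A_r)$. Since at most one $x_j$ with $j\in K_r$ is nonzero, and $0\le x_j\le u_j$, we have

$$
t_r\le a_r\qquad\text{and}\qquad t_r\le\max\{f_r,h_r\}.
$$

Call $r$ *exceptional* if $t_r>f_r$. In this case $0<t_r\le h_r$. Hence, an exceptional $r\in U^+$ satisfies $t_r\le a_r-\lambda\le\delta$, and an exceptional $r\in U^-$ satisfies $t_r\le\lambda$ and $t_r\le a_r-\delta$.

Let $p$ and $q$ be the numbers of exceptional indices in $U^+$ and $U^-$, respectively. Summing these bounds and using $f(U^\pm)\le x(N^\pm)$, we obtain

$$
t(U^+)\le a(U^+)-\lambda p,\qquad t(U^-)\le x(N^-)+\lambda q, \tag{3.2}
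$$

$$
t(U^+)\le x(N^+)+\delta p,\qquad t(U^-)\le a(U^-)-\delta q. \tag{3.3}
$$

If $p\ge q+1$, adding the inequalities (3.2) gives $t(U)\le a(U^+)-\lambda+x(N^-)$. If $p\le q$, adding the inequalities (3.3) gives $t(U)\le x(N^+)+a(U^-)\le\beta+a(U^-)+x(N^-)$. Both bounds equal $\gamma+x(N^-)$. □

### 3.2 Facets

Let $P'$ be the convex hull of the solutions of (ND) with $x_{C^-}=u_{C^-}$. This fixing forces all other variables in $K_r$, $r\in U^-$, to zero.

**Theorem 3.2.** *Consider a flow cover with $C^+\neq\emptyset$ and $\bar u>\lambda$, and let every $K_r$ be contained in $N^+$ or in $N^-$. Then (3.1) defines a facet of $P'$ if*

*(i) $u_j<a_r$ for all $r\in U^+$ and $j\in K_r\setminus\{\ell(r)\}$, and*

*(ii) $u_\nu<a_s-\lambda$ for some $s\in U^+$ and $\nu\in K_s$.*

This contains [4, Theorem 8.5], which also requires (i) for $r\in U^-$ and that $\beta>0$ or $N^-\ne\emptyset$. The points in the proof are adapted from [4], where the method is attributed to [9]. We list them in triangular order, so that no equation system has to be solved. The fifth type of point is added for the case $a_r\le\lambda$, in which the corresponding point of [4] has a nonpositive entry.

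*Proof.* We work in the space of the unfixed variables $J:=N^+\cup W^-$. There, the flow constraint and (3.1) read

$$
\varphi(x):=x(N^+)-x(W^-)\le\gamma,\qquad
\psi(x):=\sum_{r\in U^+}\sum_{j\in K_r}\frac{m_j}{u_j}\,x_j-x(W^-)\le\gamma,
$$

with $m_j=\max\{u_j,a_r-\lambda\}$ by (i). Since $\gamma\ge\bar u-\lambda>0$, the origin is feasible and not tight. It therefore suffices to find $|J|$ linearly independent feasible points with $\psi=\gamma$.

Let $e_j$ denote the unit vectors, $k:=\ell(s)$, and $v:=\sum_{j\in C^+}u_je_j$. Then $u_k>\lambda$ and $\varphi(v)=\psi(v)=\gamma+\lambda$. For small $\varepsilon>0$, define one point for each index in $J$, where $r$ ranges over $U^+$:

$$
\begin{aligned}
z^k&:=v-\lambda e_k,\\
z^j&:=z^k+\varepsilon(e_k-e_j) && j\in C^+\setminus\{k\},\\
z^j&:=z^k+\varepsilon(e_k+e_j) && j\in W^-,\\
z^j&:=v-a_re_{\ell(r)}+\min\{u_j,a_r-\lambda\}\,e_j && j\in K_r\setminus\{\ell(r)\},\ a_r>\lambda,\\
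z^j&:=v-a_re_{\ell(r)}+u_je_j-(\lambda-a_r+u_j)\,e_k && j\in K_r\setminus\{\ell(r)\},\ a_r\le\lambda,\\
z^j&:=z^\nu+\varepsilon e_j && j\in W^+.
\end{aligned}
$$

All points satisfy the bounds and the SOS1 constraints. For the fifth line, note that $r\ne s$ and that $0<\lambda-a_r+u_j<\lambda$ by (i).

In the first, second, third, and fifth line, $\varphi=\psi=\gamma$. In the fourth line, $\varphi\le\gamma$, and $\psi=\gamma$ because $m_j\min\{u_j,a_r-\lambda\}/u_j=a_r-\lambda$. By (ii), $\varphi(z^\nu)<\gamma$, so the points in the last line are feasible and tight as well.

The first two lines span $\mathbb R^{C^+}$: the vectors $e_k-e_j$ span the hyperplane of coordinate sum zero, and $z^k$ has coordinate sum $\gamma\neq0$. Every later point $z^j$ is the first in the list with a nonzero $j$th entry. Hence, the points are linearly independent. □

## 4 Conclusion

The characterization of dependent set branching reduces to Identity (2.2): the bases of $\mathcal G_1$ are exactly the bases that the second child loses. Inclusion then gives the covering statement, in its corrected form, and equality gives the partition statement. For disjoint SOS1 constraints, the validity of the flow cover cuts follows by comparing two counts in the original variables, without binary variables, projection, or lifting.
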